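# On-Line Scheduling with Release Dates: A Randomized Ratio of 1.68 on Any Number of Identical Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-preemptive scheduling of $n$ jobs with release dates on $m$ identical machines so as to minimize the total weighted completion time. For one machine, Goemans, Queyranne, Schulz, Skutella and Wang gave a randomized algorithm whose expected cost is at most 1.6853 times the value of the preemptive time-indexed relaxation. We remove the restriction to one machine and lower the constant: we prove a factor of 1.68 for every $m\ge1$, and of 1.66 for all sufficiently large $m$. The algorithm is randomized, takes $O(n\log n)$ operations on real numbers, and works on-line against an oblivious adversary. For $m\ge2$, all explicit competitive ratios that we know from the literature exceed 1.79. Jobs are sequenced by independent $\alpha_j$-points of a virtual single machine that accelerates as a job progresses. The analysis combines an exponential potential with a second-moment estimate of the imbalance among the machines.

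**Keywords:** on-line algorithm, LP relaxation, parallel machine scheduling, $\alpha$-points

## 1 Introduction

An instance of $\mathrm P\,|\,r_j\,|\sum w_jC_j$ consists of $m$ identical machines and a set $N=\{1,\dots,n\}$ of jobs. Job $j$ has an integral processing time $p_j>0$, an integral release date $r_j\ge0$ and a weight $w_j>0$. It must run without interruption on one machine, starting no earlier than $r_j$. The cost of a schedule with completion times $C_j$ is $\sum_j w_jC_j$. In the on-line version, a job and its data are revealed at its release date. A randomized on-line algorithm is *$\rho$-competitive* if, on every instance fixed in advance, its expected cost is at most $\rho$ times the off-line optimum.

For $m=1$, Goemans, Queyranne, Schulz, Skutella and Wang [7] round an optimal solution of the preemptive time-indexed relaxation of Dyer and Wolsey [4] by means of job-dependent random $\alpha$-points. They obtain the factor 1.6853, both as a competitive ratio and as a bound on the gap of the relaxation. They also show that this gap is at least $e/(e-1)\approx1.582$.

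The published guarantees for parallel machines are considerably weaker. Schulz and Skutella [14] combine $\alpha$-points on a fast single machine with a random assignment of jobs to machines, and reach the ratio 2. Correa and Wagner [3] extend the analysis of [7] to this scheme. Their ratio is about 1.84 for two machines and tends to 2 as $m$ grows. Sitters [15] uses a fast virtual machine in a deterministic algorithm whose ratio tends to about 1.791.

Off-line, the problem has an approximation scheme [1], and Im and Li [8] round a stronger relaxation within a factor of 1.8786 even on unrelated machines. Neither result gives an on-line algorithm. The schemes of Lübbecke, Maurer, Megow and Wiese [12] approach the optimal competitive ratio, but supply no explicit value for it.

We show that the theorem of [7] holds for any number of machines, with the smaller constant 1.68; see Table 1. The gain for one machine is slight, and we do not reach $e/(e-1)$. The main advance is that passing to parallel machines no longer weakens the guarantee.

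| Reference | Machines | Type | On-line ratio |
|---|---|---|---|
| Goemans et al. [7] | $m=1$ | randomized | 1.6853 |
| Schulz and Skutella [14] | any $m$ | randomized | 2 |
| Correa and Wagner [3] | $m\ge2$ | randomized | from about 1.84, tending to 2 |
| Sitters [15] | any $m$ | deterministic | $(1+1/\sqrt m)^2\,\frac{3e-2}{2e-2}$ |
| This paper | any $m$ | randomized | **1.68** |
| This paper | sufficiently large $m$ | randomized | **1.66** |

*Table 1: Competitive ratios for non-preemptive scheduling on identical machines.*

Several ingredients are borrowed. The notion of $\alpha$-points is due to Phillips, Stein and Wein [13], and the fast single machine to Chekuri, Motwani, Natarajan and Stein [2]. From [7] we take the decomposition into canonical sets, the nested structure of the preemptive schedule, and the use of exponential densities. Our lower bound strengthens that of Eastman, Even and Isaacs [5] by treating long jobs separately, in the spirit of Kawaguchi and Kyan [9]. Lemma 3.2 is the monotonicity property of Kiefer and Wolfowitz [10], and Lemma 3.5 is modeled on Kingman's second-moment method for queues [11].

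The main new tool is the potential in Lemma 3.3. It grows exponentially with the number of busy machines, so a long job is charged little while other machines are free. It also gives a discount to jobs that start at once and finish early. The discount allows the virtual machine to accelerate even on a job that has been interrupted for a long time.

Section 2 introduces the relaxation and the virtual schedule, and reduces the analysis to blocks of jobs. Section 3 states the main theorem. We bound the backlog in Section 3.1 and the cost of a block in Section 3.2, finish the proof in Sections 3.3 and 3.4, and treat the on-line setting in Section 3.5. Section 4 lists open questions.

## 2 The Relaxation and the Virtual Schedule

Number the jobs so that $w_1/p_1\ge\dots\ge w_n/p_n$, breaking ties in order of arrival. Write $z_+=\max\{z,0\}$. When a nonempty job set $K$ is clear from the context, we put

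$$
r=\min_{j\in K}r_j,\qquad P=\sum_{j\in K}p_j,\qquad Q=\sum_{j\in K}p_j^2,\qquad x=\frac Pm,
$$

$$
H=\sum_{j\in K}p_j(p_j-x)_+,\qquad R=\sum_{j\in K}(p_j-x)_+^2 .
$$

Termwise comparison shows that

$$
Q\le \frac{P^2}{m}+H
\qquad\text{and}\qquad
cH\le\frac{c^2}{4d}\,Q+dR\quad\text{for all }c\ge0,\ d>0. \tag{1}
$$

### 2.1 Time-Indexed Relaxation

Let $y_{jt}$ be the amount of job $j$ processed in $[t,t+1)$, for integers $t$ with $r_j\le t<\max_k r_k+\sum_kp_k$. The preemptive time-indexed relaxation is

$$
(D)\qquad
\begin{aligned}
Z_D=\min\ &\sum_j w_jC_j\\
\text{subject to }\ &\sum_j y_{jt}\le m,\qquad \sum_t y_{jt}=p_j,\qquad 0\le y_{jt}\le1,\\
&C_j=\frac{p_j}2+\frac1{p_j}\sum_t\Big(t+\frac12\Big)y_{jt}.
\end{aligned}
$$

An optimal schedule with integral start times yields a feasible solution of the same cost. For $m=1$, this is relaxation $(D)$ of [7].

**Lemma 2.1.** *Let $(C_j)$ belong to a feasible solution of $(D)$, or let it be the vector of completion times of a preemptive schedule with migration. Then every nonempty $K\subseteq N$ satisfies*

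$$
\sum_{j\in K}p_jC_j\ \ge\ L(K):=rP+\frac12\Big(\frac{P^2}m+Q+R\Big).
$$

*Proof.* Let $y_j(z)\in[0,1]$ be the rate at which $j$ is processed at time $z$; for $(D)$, take $y_j(z)=y_{j\lfloor z\rfloor}$. In both cases $p_jC_j\ge p_j^2/2+\int z\,y_j(z)\,dz$. Hence

$$
\sum_{j\in K}p_jC_j\ge\frac Q2+(r+x)P+\sum_{j\in K}\int_r^\infty(z-r-x)\,y_j(z)\,dz .
$$

The total rate is at most $m$, so the interval $[r,r+x]$ contributes at least $-mx^2/2$ to the last sum. After time $r+x$, job $j$ still needs at least $(p_j-x)_+$ units at rate at most 1. This contributes at least $(p_j-x)_+^2/2$. Finally, $xP-mx^2/2=P^2/(2m)$. $\square$

### 2.2 The Virtual Schedule and Its Blocks

Let $\rho$ be the target ratio. We take $\rho=1.68$, except for the result on large $m$, where $\rho=1.66$. Define

$$
a=\rho-1,\qquad \lambda=(\rho/a)^{1/m},\qquad v=\frac1{\lambda-1},\qquad
\theta=\begin{cases}1&\text{if }m=1,\\ a/\rho&\text{if }m\ge2,\end{cases}
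$$

and let $\varepsilon(u)=\min\{u,\theta\}$. Thus $\lambda=1+1/v$ and $a(\lambda^m-1)=1$.

The *virtual machine* works preemptively. At each moment it processes the released job of smallest index that it has not yet finished. Its speed is $v+\varepsilon(u)$, where $u$ is the fraction of the current job that it has already processed. Reaching fraction $u$ of job $j$ therefore takes $p_j\tau(u)$ units of its time, where

$$
\tau(u)=\int_0^u\frac{d\alpha}{v+\varepsilon(\alpha)} .
$$

We need the three constants

$$
T=\tau(1),\qquad \bar\tau=\int_0^1\tau(u)\,du,\qquad \Pi=\max_{0\le\mu\le1}\big(\tau(\mu)+(1-\mu)T\big).
$$

The virtual schedule is deterministic. It is the LP schedule of [7] for the processing times $Tp_j$. Let $\eta_j(s)$ be the fraction of $j$ that it has processed by time $s$, with $\eta_j(s)=0$ for $s<0$.

Fix an index $i$, and consider a maximal time interval in which the virtual machine works on jobs from $\{1,\dots,i\}$. The set $K$ of jobs processed in this interval is called a *block*. The machine stays with $\{1,\dots,i\}$ as long as one of these jobs is released and unfinished. Thus all jobs of $K$ are released and finished within the interval, which must be $[r,r+TP]$. In particular, the blocks for index $i$ partition $\{1,\dots,i\}$.

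**Lemma 2.2.** *Suppose that a random schedule satisfies*

$$
\mathrm E\Big[\sum_{j\in K}p_jC_j\Big]\le\rho\,L(K)\qquad\text{for every block }K. \tag{2}
$$

*Then its expected cost is at most $\rho Z_D$, and at most $\rho$ times the cost of any preemptive schedule.*

*Proof.* With $w_{n+1}/p_{n+1}:=0$, every vector $(C_j)$ satisfies

$$
\sum_jw_jC_j=\sum_{i=1}^n\Big(\frac{w_i}{p_i}-\frac{w_{i+1}}{p_{i+1}}\Big)\sum_{j\le i}p_jC_j .
$$

The coefficients are nonnegative. Split each inner sum into blocks, and apply (2) and Lemma 2.1. $\square$

## 3 Provably Good Schedules on Identical Machines

Draw $\alpha_1,\dots,\alpha_n$ independently and uniformly from $(0,1]$. Job $j$ is *activated* at the first time $t_j$ with $\eta_j(t_j)=\alpha_j$. Then $t_j\ge r_j$, and the activation times are almost surely distinct. If the virtual machine works on $j$ at time $s$, the density of $t_j$ at $s$ is

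$$
\frac{v+\varepsilon(\eta_j(s))}{p_j}. \tag{3}
$$

For a real machine $i$, let $b_i(s)$ be the maximum of $s$ and the completion times of the jobs assigned to $i$ by time $s$. When $j$ is activated, it is assigned to a machine with least $b_i$, and this least value is its start time $S_j$. We call the result the *$(\alpha_j)$-list schedule*.

**Theorem 3.1.** *For every $m\ge1$, the $(\alpha_j)$-list schedule with $\rho=1.68$ has expected cost at most $1.68\,Z_D$. There is an $m_0$ such that, for every $m\ge m_0$, the schedule with $\rho=1.66$ has expected cost at most $1.66\,Z_D$.*

We prove the theorem by establishing (2).

### 3.1 Bounding the backlog

For $J\subseteq N$, let $\Sigma(J)$ be the list schedule of the jobs in $J$ alone. The virtual schedule and the activation times remain those of the full instance.

Jobs start in order of activation, and no machine is idle while an activated job waits. Consequently, $S_j$ is the first time $z\ge t_j$ at which fewer than $m$ earlier-activated jobs are unfinished. The number of jobs running at time $s$ is

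$$
\kappa(s)=\min\big\{m,\ |\{j\in J:t_j\le s<C_j\}|\big\}.
$$

**Lemma 3.2.** *Let $k\in J$, and let primes refer to $\Sigma(J\setminus\{k\})$. Then $S_j'\le S_j$ for all $j\in J\setminus\{k\}$, and $\kappa(s)\ge\kappa'(s)$ for all $s$. If $t_k\le s<C_k$ and $\kappa'(s)<m$, then $\kappa(s)\ge\kappa'(s)+1$.*

*Proof.* The first claim follows from the description of $S_j$, by induction in order of activation. The others then follow from the formula for $\kappa$. $\square$

Let $n_s(z)$ be the number of machines with $b_i(s)>z$. For $z\ge s$, this is the number of jobs activated by time $s$ that run at time $z$. Define the *backlog* of $\Sigma(J)$ at time $t$ by

$$
Y_J(t)=a\int_t^\infty\big(\lambda^{n_t(z)}-1\big)\,dz .
$$

The next lemma bounds its expectation by $a$ times the time that the virtual machine has spent on $J$.

**Lemma 3.3.** *For every fixed $J\subseteq N$ and $t\ge0$,*

$$
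\mathrm E[Y_J(t)]\le a\sum_{k\in J}p_k\,\tau(\eta_k(t)).
$$

*Proof for $m\ge2$.* Put $\delta=a/(v+1)$ and $\omega=\rho/(v+1)$. Then

$$
a/\lambda+\delta=a,\qquad a\lambda^{m-1}=v\omega,\qquad\delta=\theta\omega .
$$

Call a job $j$ *light* if $S_j=t_j$ and $t_j+p_j\le t$, and *heavy* otherwise. This label is determined when $j$ is activated. For $s\le t$ and $z\ge s$, let $\ell_s(z)$ be the number of heavy jobs among those counted by $n_s(z)$. Define

$$
g_s(z)=a\lambda^{n_s(z)-1}+\delta\lambda^{\ell_s(z)},\qquad
\Psi(s)=\int_s^\infty\big(g_s(z)-a\big)\,dz .
$$

We have $a\le g_s(z)\le a\lambda^{n_s(z)}$, with equality on the right if all counted jobs are heavy. No light job runs after time $t$. Hence $\Psi(0)=0$ and $\Psi(t)=Y_J(t)$.

Write $g(s)=g_s(s)$. Between activations, $\Psi$ changes at rate $a-g(s)$. The activation of a job $k$ changes $g_s(z)$ only for $z\in[S_k,C_k)$. In terms of the values just before the activation, the increase there is $g_s(z)/v$ if $k$ is heavy, and $a\lambda^{n_s(z)-1}/v$ if $k$ is light.

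Let $p_k\Delta_k(s)$ be the jump of $\Psi$ that results if $t_k=s$. It is determined by $s$ and $\Sigma(J\setminus\{k\})$, so it is independent of $\alpha_k$. By (3),

$$
\mathrm E[Y_J(t)]=\int_0^t\big(a+\varphi(s)\big)\,ds,\qquad
\varphi(s)=\mathrm E\big[(v+\varepsilon(u))\Delta_k(s)-g(s)\big]. \tag{4}
$$

Here $k$ is the job on the virtual machine at time $s$, and $u=\eta_k(s)$. If the virtual machine is idle or $k\notin J$, the term with $\Delta_k$ is absent and $a+\varphi(s)\le0$. It therefore suffices to show, for each $k\in J$, that $\varphi$ has a nonpositive integral over the times $s\le t$ at which the virtual machine works on $k$.

Fix such $k$ and $s$, and let $u_0=\eta_k(t-p_k)$. Condition on all $\alpha_j$ with $j\ne k$. This fixes the values $\kappa'$ and $g'$ of $\kappa(s)$ and $g(s)$ in $\Sigma(J\setminus\{k\})$. We bound the conditional version of $\varphi(s)$ in three cases.

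*Case 1: $\kappa'=m$.* If activated at $s$, job $k$ waits and is heavy. It runs alongside at most $m-1$ earlier jobs, so $\Delta_k(s)\le a\lambda^{m-1}/v=\omega$. For every $\alpha_k$, Lemma 3.2 gives $\kappa(s)=m$, and thus $g(s)\ge v\omega+\delta$. We obtain the bound $\omega(\varepsilon(u)-\theta)$.

*Case 2: $\kappa'<m$ and $s\le t-p_k$.* If activated at $s$, job $k$ is light. Hence $\Delta_k(s)\le a\lambda^{\kappa'-1}/v\le\omega$. For every $\alpha_k$ we have $g(s)\ge a\lambda^{\kappa'-1}+\delta$. The bound is again $\omega(\varepsilon(u)-\theta)$.

*Case 3: $\kappa'<m$ and $s>t-p_k$.* No job waits at time $s$ in $\Sigma(J\setminus\{k\})$. In that schedule, both $n_s(z)$ and $\ell_s(z)$ are therefore non-increasing in $z$. It follows that $\Delta_k(s)\le g'/v\le\omega$.

Consider a job other than $k$ that is light and running at time $s$ in $\Sigma(J)$. By Lemma 3.2, it is also light and running at time $s$ in $\Sigma(J\setminus\{k\})$. So the number of light running jobs can be larger in $\Sigma(J)$ only on account of $k$ itself, and in that event $\kappa(s)\ge\kappa'+1$. Thus the number of heavy running jobs is never smaller in $\Sigma(J)$, and $g(s)\ge g'$.

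If $t-p_k<t_k\le s$, then $k$ is heavy and unfinished at time $s$. In this event the number of running jobs and the number of heavy running jobs both gain at least one, so $g(s)\ge\lambda g'$. The event has probability $u-u_0$. This yields the bound

$$
(v+\varepsilon(u))\frac{g'}v-g'\Big(1+\frac{u-u_0}v\Big)
\le\frac{g'}v\big(\varepsilon(u)-\varepsilon(u-u_0)\big)
\le\omega\big(\varepsilon(u)-\varepsilon(u-u_0)\big).
$$

Since $\varepsilon\le\theta$, the three cases give $\varphi(s)\le\omega\,d(u)$ for almost all such $s$, where

$$
d(u)=\begin{cases}\varepsilon(u)-\theta&\text{if }u\le u_0,\\ \varepsilon(u)-\varepsilon(u-u_0)&\text{if }u>u_0.\end{cases}
$$

We have $\int_0^\eta d(u)\,du\le0$ for every $\eta\in[0,1]$. This is clear for $\eta\le u_0$, and for $\eta>u_0$ the integral equals $\int_{\eta-u_0}^{\eta}\varepsilon(u)\,du-\theta u_0$. The function $\tau'$ is positive and non-increasing, so integration by parts gives $\int_0^\eta d(u)\tau'(u)\,du\le0$. As $ds=p_k\tau'(u)\,du$, this completes the proof for $m\ge2$.

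*Proof for $m=1$.* This case is the conversion argument of [2, 7]. We have $v=a$, $T=\ln(\rho/a)<1$ and $Y_J(t)=b_1(t)-t$. If $Y_J(t)>0$, let $s$ be the start of the busy period containing $t$. Then $Y_J(t)$ is the total size of the jobs of $J$ activated in $[s,t]$, minus $t-s$.

Each such job $k$ occupies the virtual machine for $p_k(\tau(\eta_k(t))-\tau(\alpha_k))$ time units within $[t_k,t]$. These times add up to at most $t-s$. Therefore

$$
Y_J(t)\le\sum_{k\in J:\ \alpha_k\le\eta_k(t)}p_k\big(1-\tau(\eta_k(t))+\tau(\alpha_k)\big),
$$

where we may sum over all activated jobs because every term is nonnegative. Taking expectations finishes the proof, since

$$
\int_0^\eta\big(1-\tau(\eta)+\tau(\alpha)\big)\,d\alpha=\int_0^\eta\Big(1-\frac u{a+u}\Big)du=a\,\tau(\eta).\qquad\square
$$

### 3.2 Bounds for a block

We return to the full schedule $\Sigma(N)$. The *imbalance* met by job $j$ is $D_j=\sum_i(b_i-S_j)\ge0$, where the $b_i$ are taken just before $j$ is assigned. Fix a block $K$ and let

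$$
G=\mathrm E\Big[\sum_{j\in K}p_jD_j\Big],\qquad A=\frac{\rho\,m\,\Pi}2,\qquad B=1+\bar\tau-\frac{\rho\,\Pi}2 .
$$

**Lemma 3.4.** *Every block satisfies*

$$
\mathrm E\Big[\sum_{j\in K}p_jC_j\Big]\le\rho\,rP+A\,\frac{P^2}m+BQ-\frac av\,G .
$$

*Proof.* In $Y_{N\setminus\{j\}}(t_j)$, each time $z\in[t_j,S_j)$ contributes $a(\lambda^m-1)=1$. For $z\ge S_j$ we use $\lambda^q-1\ge q/v$, valid for all integers $q\ge0$. This gives

$$
Y_{N\setminus\{j\}}(t_j)\ge S_j-t_j+\frac av D_j .
$$

The schedule $\Sigma(N\setminus\{j\})$ is independent of $\alpha_j$. By Lemma 3.3, the expectation of the left-hand side given $\alpha_j$ is thus at most $a(t_j-p_j\tau(\alpha_j))$. Hence

$$
\mathrm E\Big[C_j+\frac avD_j\Big]\le\rho\,\mathrm E\big[t_j-p_j\tau(\alpha_j)\big]+(1+\bar\tau)p_j. \tag{5}
$$

For $j\in K$ we have

$$
t_j-p_j\tau(\alpha_j)=r+\sum_{k\in K\setminus\{j\}}p_k\tau(\eta_k(t_j)).
$$

Consider $j<k$ in $K$. Job $k$ receives no virtual processing between the virtual start and completion of $j$. So $\eta_k$ has a constant value $\mu$ there, and $\eta_k(t_j)=\mu$. Moreover, $\eta_j(t_k)$ equals 1 if $\alpha_k>\mu$ and 0 otherwise. Consequently,

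$$
\mathrm E\big[\tau(\eta_k(t_j))+\tau(\eta_j(t_k))\big]=\tau(\mu)+(1-\mu)T\le\Pi .
$$

Multiply (5) by $p_j$, sum over $K$, and use $\sum_{j<k}p_jp_k=(P^2-Q)/2$. $\square$

Large jobs make the term $BQ$ expensive. They also create imbalance, which increases $G$. To quantify this effect, put

$$
\gamma=\Big(1-\frac1m\Big)\big(1-2(T-\bar\tau)\big),\qquad \zeta_0=\frac{am}{2(v+m-1)} .
$$

**Lemma 3.5.** *Let $m\ge2$ and $0\le\zeta\le\zeta_0$. Every block satisfies*

$$
\frac av\,G\ge\zeta(\gamma Q-W),\qquad\text{where }\ W=\frac14\cdot\frac{P^2}m+H .
$$

*For $m=3$, the inequality also holds with $W=\frac29\cdot\frac{P^2}m+\frac43H-\frac23R$.*

*Proof.* We follow $U(s)=\sum_{i<i'}(b_i(s)-b_{i'}(s))^2$ from time $r$ to time $\bar r=r+TP$. Almost surely, the jobs activated in this interval are exactly those of $K$. Activating $j$ changes $U$ by $(m-1)p_j^2-2p_jD_j$.

Let $V(s)=\sum_i(b_i(s)-s)$ be the activated work not yet processed. Between activations, $U$ changes at rate $-2(m-\kappa(s))V(s)$. Thus

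$$
\mathrm E[U(\bar r)-U(r)]=(m-1)Q-2G-2\,\mathrm E\int_r^{\bar r}(m-\kappa(s))V(s)\,ds. \tag{6}
$$

We first bound the integral. Let $k$ be the job on the virtual machine at time $s$, and let primes refer to $\Sigma(N\setminus\{k\})$. Let $D'(s)=\sum_i(b_i'(s)-\min_{i'} b_{i'}'(s))$. By (3) and independence,

$$
G=\int_r^{\bar r}\big(v+\varepsilon(\eta_k(s))\big)\,\mathrm E[D'(s)]\,ds\ \ge\ v\int_r^{\bar r}\mathrm E[D'(s)]\,ds .
$$

The integrand in (6) vanishes unless $0<\kappa(s)<m$. In that case $\kappa'(s)<m$, so $V'(s)=D'(s)$. By Lemma 3.2, $\Sigma(N)$ has processed at least as much work by time $s$ as $\Sigma(N\setminus\{k\})$. Hence $V(s)\le V'(s)+p_k\mathbf 1[t_k\le s]$. Since $\Pr[t_k\le s]=\eta_k(s)$ and $\int_0^1u\tau'(u)\,du=T-\bar\tau$, we get

$$
\mathrm E\int_r^{\bar r}(m-\kappa(s))V(s)\,ds\le(m-1)\Big(\frac Gv+(T-\bar\tau)Q\Big).
$$

Substituting this into (6) yields

$$
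\frac av\,G\ge\zeta_0\Big(\gamma Q-\frac1m\mathrm E[U(\bar r)-U(r)]\Big).
$$

As $G\ge0$, it remains to prove that $U(\bar r)-U(r)\le mW$.

Let $b=\min_ib_i(\bar r)$. Call machine $i$ *old* if it receives no job of $K$ and $b_i(\bar r)>b$. For such a machine, $b_i$ is constant on $[r,\bar r]$. Set $y_i=0$ for old machines and $y_i=b_i(\bar r)-b$ for the others. We claim that

$$
U(\bar r)-U(r)\le F(y):=\sum_{i<i'}(y_i-y_{i'})^2 .
$$

The term of two old machines does not change. The term of two machines that are not old ends at $(y_i-y_{i'})^2$. Now let $i$ be old and $i'$ not. If $b_{i'}(\bar r)\le b_i$, their distance has not grown, because $b_{i'}$ is non-decreasing. Otherwise their final distance is at most $y_{i'}$. This proves the claim.

If $y_i>0$, the last job $j$ assigned to machine $i$ by time $\bar r$ belongs to $K$ and has $S_j\le b$. Thus $y_i\le p_j$, and different machines give different jobs. Therefore

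$$
F(y)\le m\sum_i\Big(y_i-\frac x2\Big)^2=m\Big(\frac{mx^2}4+\sum_iy_i(y_i-x)\Big)\le m\Big(\frac{P^2}{4m}+H\Big).
$$

For $m=3$, the convex function $F$ is at most $2x^2$ on the cube $[0,x]^3$, as one checks at the vertices. Also $\partial F/\partial y_i\le4y_i$ for $y\ge0$. Hence

$$
F(y)\le2x^2+2\sum_{j\in K}(p_j^2-x^2)_+=2x^2+4H-2R,
$$

which gives the second choice of $W$. $\square$

### 3.3 The bound for two or more machines

**Lemma 3.6.** *Let $m\ge2$. Inequality (2) holds if there are $\zeta\in[0,\zeta_0]$ and $\xi\ge0$ with*

$$
A+\frac\zeta4+\xi\le\frac\rho2
\qquad\text{and}\qquad
B-\zeta\gamma-\xi+\frac{(\zeta+\xi)^2}{2\rho}\le\frac\rho2. \tag{7}
$$

*Proof.* Combine Lemmas 3.4 and 3.5, and add $\xi(P^2/m+H-Q)$, which is nonnegative by (1). This gives

$$
\mathrm E\Big[\sum_{j\in K}p_jC_j\Big]\le\rho\,rP+\Big(A+\frac\zeta4+\xi\Big)\frac{P^2}m+(B-\zeta\gamma-\xi)Q+(\zeta+\xi)H .
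$$

Now apply (1) with $c=\zeta+\xi$ and $d=\rho/2$. $\square$

*Proof of Theorem 3.1 for $m\ge2$.* Put $h=\ln(\rho/a)$. From $v=1/(e^{h/m}-1)$ we get

$$
\frac mh-\frac12\le v\le\frac mh,\qquad\text{and hence}\qquad\zeta_0\ge\frac{ah}{2(1+h)}. \tag{8}
$$

Let $\rho=1.68$. Then $\theta=17/42$, $h=0.904456\ldots$, and $\zeta_0>0.16$ for every $m$.

*The cases $2\le m\le6$.* With $\Lambda=\ln(1+\theta/v)$, integration gives

$$
T=\Lambda+\frac{1-\theta}{v+\theta},\qquad
\bar\tau=(v+1)\Lambda-\theta+\frac{(1-\theta)^2}{2(v+\theta)} .
$$

The concave function defining $\Pi$ has its maximum at $\mu=1/T-v\in[0,\theta]$. So $\Pi=(v+1)T-1-\ln(vT)$. Table 2 lists the resulting values.

| $m$ | $v$ | $T$ | $\bar\tau$ | $\Pi$ | $A\le$ | $B\le$ | $\gamma\ge$ | $\zeta$ | $\xi$ |
|---|---|---|---|---|---|---|---|---|---|
| 2 | 1.74883 | 0.48458 | 0.24978 | 0.49756 | 0.8359 | 0.8319 | not used | 0 | 0 |
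| 3 | 2.84200 | 0.31648 | 0.16136 | 0.32191 | 0.8113 | 0.8910 | 0.4598 | 0.129 | not used |
| 4 | 3.94137 | 0.23472 | 0.11906 | 0.23767 | 0.7986 | 0.9195 | 0.5765 | 0.16 | 0 |
| 5 | 5.04325 | 0.18646 | 0.09429 | 0.18831 | 0.7910 | 0.9362 | 0.6525 | 0.16 | 0.005 |
| 6 | 6.14638 | 0.15464 | 0.07805 | 0.15591 | 0.7858 | 0.9471 | 0.7056 | 0.16 | 0.005 |

*Table 2: Constants for $\rho=1.68$.*

For $m=2,4,5,6$, both left-hand sides in (7) are below $0.84=\rho/2$.

For $m=3$, use the second choice of $W$ in Lemma 3.5 with $\zeta=0.129$. Together with Lemma 3.4, it gives

$$
\mathrm E\Big[\sum_{j\in K}p_jC_j\Big]\le\rho\,rP+0.84\,\frac{P^2}3+0.8317\,Q+0.172\,H-0.086\,R .
$$

By (1) with $c=0.172$ and $d=0.926$, we have $0.172H\le0.008\,Q+0.926\,R$. Inequality (2) follows.

*The case $m\ge7$.* Here $v>7.2$ by (8). We take $\zeta=0.16$ and $\xi=0.015$.

Let $\bar\varepsilon=\int_0^1\varepsilon(u)\,du=\theta-\theta^2/2$. The convex function $\int_0^\mu\varepsilon(u)\,du+(1-\mu)\bar\varepsilon$ is minimized at $\mu=\bar\varepsilon$, with value $\bar\varepsilon-\bar\varepsilon^2/2>0.27$. Since $\tau'(u)\le\frac1v\big(1-\frac{\varepsilon(u)}{v+\theta}\big)$, it follows that

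$$
\Pi\le\frac1v\Big(1-\frac{0.27}{v+\theta}\Big)\le\frac{v+0.135}{v(v+\theta)} .
$$

We also have $m\le h(v+\frac12)$ and $(v+\frac12)(v+0.135)\le(v+\theta)(v+0.231)$. Therefore

$$
A\le0.76\Big(1+\frac{0.231}v\Big)<0.785,
$$

and the first condition in (7) holds.

For the second condition, integrate $\tau(\mu)\le\Pi-(1-\mu)T$ to get $\bar\tau\le\Pi-T/2$. Concavity of $\tau$ gives $\bar\tau\ge T/2$. Thus $B\le1+0.16\,\Pi-T/2$ and $\gamma\ge1-1/m-T$. Using $\Pi\le1/v$, $1/m\le1.11/v$ and $T\ge1/(v+\theta)$, we find

$$
B-\zeta\gamma\le0.84+0.16\Big(\Pi+\frac1m\Big)-0.34\,T\le0.84+\frac{0.34\,\theta}{v^2}<0.843 .
$$

The second left-hand side in (7) is therefore less than $0.843-0.015+0.0092<0.84$.

*Large $m$.* Let $\rho=1.66$, so that $h=0.92233\ldots$ and $\zeta_0>0.158$ by (8). Take $\zeta=0.158$ and $\xi=0.024$. We have $1/(v+\theta)\le T\le\Pi\le1/v$. As $m\to\infty$, it follows that $A\to\rho h/2<0.7656$, $B\to1$ and $\gamma\to1$. The two left-hand sides in (7) have limits below $0.8291$ and $0.8280$. Both are smaller than $\rho/2=0.83$, so (7) holds for all sufficiently large $m$. $\square$

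### 3.4 The bound for one machine

A single machine has no imbalance, and Lemma 3.4 falls just short for blocks made up of small jobs. For such blocks we use concentration instead.

*Proof of Theorem 3.1 for $m=1$.* Here $v=a=0.68$ and $\theta=1$. The formulas of Section 3.3 give $T=0.90445\ldots$, $\bar\tau=0.51948\ldots$ and $\Pi=1.00557\ldots$. Hence $A\le0.8447$ and $B\le0.6749$. If $Q\ge0.03P^2$, then $AP^2+BQ\le0.84(P^2+Q)$, and (2) follows from Lemma 3.4.

Suppose that $Q<0.03P^2$. Let $I$ be the idle time of the real machine in $[r,r+TP]$. Let $X(s)$ be the total size of the jobs of $K$ activated by time $s$. For $j\in K$ we have $C_j\le b_1(r)+X(t_j)+I$. Lemma 3.3 gives $\mathrm E[b_1(r)]\le\rho r$, so

$$
\mathrm E\Big[\sum_{j\in K}p_jC_j\Big]\le\rho\,rP+\frac{P^2+Q}2+P\,\mathrm E[I]. \tag{9}
$$

If the machine is idle at time $s$, its idle time in $[r,s]$ is at most $s-r-X(s)$. Since $\tau(u)-u\le\ln(1/a)-(1-a)<0.066$ for all $u\in[0,1]$,

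$$
s-r=\sum_{k\in K}p_k\tau(\eta_k(s))\le\mathrm E[X(s)]+0.066\,P .
$$

Choose times $r=s_0<s_1<\dots<s_{19}$ with $\mathrm E[X(s_i)]=iP/20$, and put $Z_i=\mathrm E[X(s_i)]-X(s_i)$. As $X$ is non-decreasing,

$$
I\le0.116\,P+\max_iZ_i .
$$

Each $Z_i$ is a sum of independent centered variables whose ranges have lengths at most $p_k$, $k\in K$. By Hoeffding's lemma [6], $\mathrm E[e^{\beta Z_i}]\le e^{\beta^2Q/8}$ for all $\beta>0$. Jensen's inequality then gives

$$
\mathrm E\big[\max_iZ_i\big]\le\min_{\beta>0}\Big(\frac{\ln20}\beta+\frac{\beta Q}8\Big)=\sqrt{\frac{Q\ln20}2}<0.212\,P .
$$

Thus $\mathrm E[I]<0.33P$, and (9) implies (2). $\square$

Inequality (2) is now established for all $m$, so Lemma 2.2 also gives the following.

**Corollary 3.7.** *On any number of identical machines, the optimal non-preemptive cost is at most $1.68\,Z_D$. It is also at most 1.68 times the optimal cost with preemption and migration.*

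### 3.5 Building the schedule on-line

The virtual schedule up to time $s$ depends only on the jobs released by then. We draw $\alpha_j$ when $j$ arrives, and activate $j$ once the virtual machine has spent $p_j\tau(\alpha_j)$ time units on it. Its machine and its start time $S_j\ge t_j$ are fixed at that moment. No knowledge of future jobs is needed.

There are $O(n)$ releases, activations and virtual completions. Each is handled with $O(\log n)$ operations, using one priority queue for the virtual machine and one for the at most $n$ real machines in use.

**Theorem 3.8.** *For every $m\ge1$, the $(\alpha_j)$-list schedule gives a randomized on-line algorithm for $\mathrm P\,|\,r_j\,|\sum w_jC_j$ that is 1.68-competitive against an oblivious adversary. For sufficiently large $m$, the choice $\rho=1.66$ is 1.66-competitive. The algorithm takes $O(n\log n)$ operations, counting real arithmetic, logarithms, exponentials and uniform random draws at unit cost.*

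## 4 Conclusion

The guarantee of 1.68 holds for every number of identical machines, but we do not expect it to be tight. For one machine, no rounding of $(D)$ can achieve a factor below $e/(e-1)$ [7]. It would be interesting to know whether this constant can be attained on-line for all $m$. One visible loss in our analysis is that Lemma 3.3 charges for jobs that finished long before the time under consideration.

Two features of [7] are not recovered here. We use fully independent $\alpha_j$'s, whereas pairwise independence suffices there. We also give no derandomization.
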